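# The Canonical Distortion Measure Is as Good as the Best Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Canonical Distortion Measure (CDM) of any environment of classifiers can stand in for the best bounded-norm feature space for that environment. Given an approximation to the CDM, a polynomial-time rule learns a batch of novel classifiers at the rate that would be minimax optimal if the best features were known. A single novel classifier needs only polynomially more examples. The necessary information can be learnt from two examples per training function, and we find the number of such functions required up to a constant factor. Two counterexamples show that a kernel machine built on the CDM has no such guarantee, and that the norm bound cannot be replaced by a bound on the number of features.

## 1 INTRODUCTION

Fix a distribution $P$ on an input space $X$ and an *environment*, that is, a distribution $Q$ on classifiers $f\colon X\to\{1,\dots,c\}$. The *Canonical Distortion Measure* of the environment is

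$$\rho(x,x'):=Q\{f\colon f(x)\ne f(x')\}.\tag{1}$$

It is due to Baxter [3]. Baxter and Bartlett [4] showed that it is the best distance for 1-nearest-neighbour (1-NN) classification, and that its real-valued analogue is squared Euclidean distance in feature space when the functions are linear in common features. They proposed learning the CDM, in place of a hypothesis space, as a way of learning to learn. They also warned that its optimality might not survive approximation.

How much is lost by keeping only $\rho$? There are reasons to expect a large loss. A classifier is a *thresholded* linear function of its features, so $\rho$ need not display those features. And 1-NN is weak even with the best distance: for random halfspaces on the sphere in $\mathbb R^k$, $\rho$ is proportional to angle, and the error stays near $1/2$ until there are exponentially many examples.

This paper shows that, in a minimax sense, nothing need be lost. Section 2 defines the benchmark, a linear classifier of norm $B$ in the best of all feature spaces. Section 3 gives a rule that uses the CDM to come within $O(B/\sqrt n)$ of it on $n$ novel functions with $n$ examples each, and that is stable in every environment. Section 4 shows that $\Theta(B^4\log|\mathcal D|/\varepsilon^4)$ training functions with two examples each are necessary and sufficient to compete with features built from a large dictionary $\mathcal D$. Section 5 contains the counterexamples.

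The closest earlier work concerns learning to learn from small samples. General bounds such as [16] need a large sample from every training function. For halfspaces on $k$ linear features, Aliakbarpour et al. [1] reduce this to $k+2$ examples, at the cost of $(1/\varepsilon)^{O(k)}$ functions; see also [2]. Those papers let the input distribution vary with the function. Here, as in [4], it is shared. Two examples per function were known to reveal a subspace in linear regression [14], and eigenfunctions of pairwise similarities are known to give good linear least-squares predictors [12, 13]. Our results need no assumption on $P$ or $Q$, and compete with features that such predictors cannot express.

The proofs rely on the cross-entropy loss being linear in the labels. That observation is the basis of [11, 17], and is related to Chow's theorem that a halfspace is determined by its correlations with the coordinates [8].

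## 2 THE CDM AND FEATURE SPACES

Identify the labels with the standard basis of $\mathbb R^c$. Then

$$K(x,x'):=1-\rho(x,x')=\mathbf E_f\,f(x)\cdot f(x').$$

Kernels are regarded as integral operators on $L_2(P)$, and act on vector-valued functions coordinatewise. The operator $K$ is positive semidefinite and has trace 1.

For $a,h\colon X\to\mathbb R^c$ put

$$L(a,h):=\mathbf E_x\Big[\log\sum_{j=1}^c e^{a_j(x)}-h(x)\cdot a(x)\Big].\tag{2}$$

If $f$ is a classifier, $L(a,f)$ is the cross-entropy loss of the scores $a$. Predicting the label of highest score has error at most $L(a,f)/\log2$.

A *feature map* is any map $\Phi=(\phi_1,\phi_2,\dots)$ from $X$ into the unit ball of $\ell_2$. Using the Frobenius norm on weight matrices, define

$$\mathrm{er}_B(\Phi):=\mathbf E_f\inf_{\|W\|\le B}L(W\Phi,f),\qquad \mathrm{opt}_B:=\inf_\Phi\mathrm{er}_B(\Phi).\tag{3}$$

The second infimum is over *all* feature maps, however complicated. If some feature map separates every $f$ with margin $\gamma$ using weights of norm 1, then $\mathrm{opt}_B\le ce^{-\gamma B}$.

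As another example, let $f$ be the sign of $w\cdot\Phi$, where $\Phi\colon X\to\mathbb R^k\setminus\{0\}$ is arbitrary and $w$ has a log-concave density. Change variables so that the second moment matrix of $w$ is the identity, and normalize each $\Phi(x)$. Then $\Pr\{|w\cdot\Phi(x)|\le t\}=O(t)$ by [6], and $\Pr\{\|w\|^2>k/\varepsilon\}\le\varepsilon$. Scaling $w$ by $1/\varepsilon$ gives $\mathrm{opt}_B=O(\varepsilon)$ with $B^2=k/\varepsilon^3$.

The learner's approximation to the CDM is a symmetric function $g$ with $g(x,x)=0$. Its error is

$$\delta:=\big(\mathbf E_{x,x'}[g(x,x')-\rho(x,x')]^2\big)^{1/2}.$$

**Remark.** Our upper bounds are stated for finite $X$ and known $P$. The general case follows by using unlabelled data. Suppose the learner is handed $s$ inputs in all, counting the test input. It shuffles them with unlabelled draws to form a pool of $N$ inputs, and works with the uniform distribution on the pool. This has the same law as drawing the pool first and then sampling $s$ positions from it, conditional on the positions being distinct. Losses are nonnegative, so the conditioning multiplies the expected loss by at most $(1-s^2/N)^{-1}$. On average over the pool, neither $\mathrm{er}_B(\Phi)$ nor $\delta^2$ increases. Thus polynomially many unlabelled inputs suffice for arbitrary $X$ and $P$.

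## 3 CLASSIFICATION WITH THE CDM

### 3.1 SMOOTHING AND REFITTING

Let $f_1,\dots,f_m$ be drawn independently from $Q$. Each $f_i$ is observed on its own independent sample $x_{i1},\dots,x_{in}$ from $P$.

Call a symmetric operator $T$ an *$n$-filter* if $0\preceq T\preceq I$ and $\operatorname{tr}T\le n$. Given such a $T$ and a class $\mathcal C$ of feature maps, the rule has two steps. It first *smooths* each sample:

$$h_i(x):=\frac1n\sum_{l=1}^nT(x,x_{il})f_i(x_{il}).\tag{4}$$

It then *refits*, treating the $h_i$ as though they were the true labels on all of $X$:

$$\text{minimize }\sum_{i=1}^mL(W_i\Phi,h_i)\quad\text{over }\Phi\in\mathcal C,\ \|W_i\|\le B.\tag{5}$$

The predictor for $f_i$ is $a_i:=W_i\Phi$. The minimum is attained for the classes used below, by compactness.

The $h_i$ may be poor predictors, and are not clipped to be probabilities. Only their correlations with the features matter. For $u\colon X\to\mathbb R^c$, write $[u,\Phi]:=\mathbf E_x\,u(x)\otimes\Phi(x)$ for the matrix of these correlations.

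**Lemma 1.** *Let $(f_i,h_i)$, $i\le m$, be any i.i.d. pairs with $f_i\sim Q$, and put $u_i:=f_i-h_i$. Suppose that $\mathbf E\|u_1\|^2\le2$, and that $\mathbf E\|[u_1,\Phi]\|^2\le\alpha^2$ for every $\Phi\in\mathcal C$. Then the solution of (5) satisfies*

$$\mathbf E\,\frac1m\sum_{i=1}^mL(a_i,f_i)\le\inf_{\Phi\in\mathcal C}\mathrm{er}_B(\Phi)+\pi B\big(\alpha+\sqrt{8/m}\big).$$

*Proof.* By (2), $L(W\Phi,h_i)-L(W\Phi,f_i)=\langle W,[u_i,\Phi]\rangle$. So the average loss of the $a_i$ exceeds that of any competitor by at most $2B\Delta$, where

$$\Delta:=\sup_{\Phi\in\mathcal C}\frac1m\sum_i\|[u_i,\Phi]\|.$$

We show that $\mathbf E\Delta\le\frac\pi2(\alpha+\sqrt{8/m})$.

Let $\xi_1,\dots,\xi_m,\zeta$ be independent standard Gaussian vectors. Every matrix $Z$ satisfies

$$\mathbf E|\xi_i\cdot Z\zeta|\ge\tfrac2\pi\|Z\|.\tag{6}$$

Indeed, if $Z\neq0$ has singular values $s_j$, the left side equals $\sqrt{2/\pi}\,\mathbf E(\sum s_j^2\zeta_j^2)^{1/2}$, and $(\sum s_j^2\zeta_j^2)^{1/2}\ge\sum s_j^2|\zeta_j|/\|Z\|$ by Cauchy–Schwarz.

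The scalar functions $v_i:=\xi_i\cdot u_i$ are i.i.d. with $\mathbf E\|v_i\|^2\le2$. For $\varphi\in L_2(P)$ put $\Lambda(\varphi):=\mathbf E|\langle v_1,\varphi\rangle|$, and let

$$S:=\sup_{\|\varphi\|\le1}\Big(\frac1m\sum_i|\langle v_i,\varphi\rangle|-\Lambda(\varphi)\Big)\ge0.$$

Symmetrize with random signs $\sigma_i$. Composition with a 1-Lipschitz function does not increase a Rademacher average [15], so the absolute values can be removed. Hence

$$\mathbf ES\le2\,\mathbf E\Big\|\frac1m\sum_i\sigma_iv_i\Big\|\le\sqrt{8/m}.$$

For $\Phi\in\mathcal C$ put $\varphi_\zeta:=\zeta\cdot\Phi$. Then $\langle v_i,\varphi_\zeta\rangle=\xi_i\cdot[u_i,\Phi]\zeta$. Second moments give $\mathbf E_\zeta\Lambda(\varphi_\zeta)\le\alpha$ and $\mathbf E_\zeta\|\varphi_\zeta\|\le1$. By (6),

$$\frac2{\pi m}\sum_i\|[u_i,\Phi]\|\le\mathbf E_{\xi,\zeta}\big[\Lambda(\varphi_\zeta)+S\|\varphi_\zeta\|\big]\le\alpha+\mathbf E_\xi S.$$

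The right side does not depend on $\Phi$. Taking the supremum and then expectations finishes the proof. $\square$

The CDM enters because it determines how much correlation a filter discards. With $R:=I-T$, define the *residual*

$$r(T,\Phi):=\mathbf E_f\|[Rf,\Phi]\|^2=\sum_j\langle R\phi_j,KR\phi_j\rangle.\tag{7}$$

**Lemma 2.** *If $T$ is an $n$-filter, the functions (4) satisfy the hypotheses of Lemma 1 with $\alpha^2=1/n+\sup_{\Phi\in\mathcal C}r(T,\Phi)$.*

*Proof.* Drop the index $i$. Given $f$, the mean of $h$ is $Tf$. For scalar $\varphi$, the vector $\mathbf E_xh(x)\varphi(x)$ is an average of the $n$ independent terms $(T\varphi)(x_l)f(x_l)$. Its total variance is therefore at most $\|T\varphi\|^2/n$.

Summing over $\varphi=\phi_j$ gives $\mathbf E\|[h-Tf,\Phi]\|^2\le1/n$. Summing over an orthonormal basis gives $\mathbf E\|h-Tf\|^2\le\operatorname{tr}T^2/n\le1$. The corresponding squared biases are $r(T,\Phi)$ and $\mathbf E\|Rf\|^2\le1$. $\square$

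### 3.2 COMPETING WITH EVERY FEATURE SPACE

**Theorem 3.** *Let $T$ project onto the eigenfunctions of $1-g$ with the $n$ largest eigenvalues, and let $\mathcal C$ contain all feature maps. In every environment,*

$$\mathbf E\,\frac1m\sum_{i=1}^mL(a_i,f_i)\le\mathrm{opt}_B+9B\Big(\frac1{\sqrt n}+\frac1{\sqrt m}+\sqrt\delta\Big).\tag{8}$$

*The rule can be computed to any fixed accuracy in polynomial time.*

*Proof.* Since $\operatorname{tr}K=1$, the $(n+1)$st eigenvalue of $K$ is at most $1/n$. The operators $K$ and $1-g$ differ by at most $\delta$ in operator norm. So the $(n+1)$st eigenvalue of $1-g$ is at most $1/n+\delta$, and

$$\langle R\varphi,KR\varphi\rangle\le(1/n+2\delta)\|\varphi\|^2$$

for all $\varphi$. Hence $r(T,\Phi)\le1/n+2\delta$ for every feature map. Lemmas 1 and 2 give (8).

The objective in (5) is a convex function of the Gram matrix of the vectors $\Phi(x)$ and the rows of the $W_i$. The constraints say that this matrix is positive semidefinite and satisfies linear inequalities on its diagonal. Thus (5) is a convex program of polynomial size, as in maximum-margin matrix factorization [18]. $\square$

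**Remarks.** With $m=n$ and $\delta\le1/n$ the excess loss is $O(B/\sqrt n)$. Theorem 6 shows that this cannot be improved even if $Q$ is known exactly. The bound does not involve the number of classes, or the dimension or complexity of the features. In the log-concave example, $O(k)$ examples per function give any fixed accuracy.

The functions need not all be novel. If their order is randomized, each has the same expected loss. So (8) also bounds the loss on one novel function when $m-1$ earlier samples have been stored.

The quantity $\delta^2$ is the squared loss by which [4] measures a learnt CDM. The stability that was in doubt there for 1-NN holds for the present rule in every environment.

### 3.3 A SINGLE NOVEL FUNCTION

The other functions influence (5) only through a few coefficients. A learner that has no other functions can try all values of those coefficients. In this way the CDM alone yields a small hypothesis space, which is the goal of bias learning [5].

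**Theorem 4.** *For each integer $q\ge1$ there is a set $\mathcal H$ of predictors, depending only on $g,P,B,c$ and $q$, such that $\log|\mathcal H|\le3cq^2$ and*

$$\mathbf E_f\min_{a\in\mathcal H}L(a,f)\le\mathrm{opt}_B+14B\big(q^{-1/2}+\sqrt\delta\big).$$

*Consequently, if $\varepsilon\le B$ and $\delta\le\varepsilon^2/B^2$, a single novel function can be learnt to expected loss $\mathrm{opt}_B+O(\varepsilon)$ from $O(cB^4/\varepsilon^5)$ examples.*

*Proof.* Let $T$ project onto the leading $q$ eigenfunctions of $1-g$. Obtain $h$ from $Tf$ by rounding its $cq$ coefficients, independently and without bias, to adjacent multiples of $(cq)^{-1/2}$. Each rounding has variance at most $1/(4cq)$. So

$$\mathbf E\|h-Tf\|^2\le\tfrac14,\qquad\mathbf E\|[h-Tf,\Phi]\|^2\le\tfrac1{4q}.$$

Lemma 1 therefore applies with $m=q$ and $\alpha^2=2/q+2\delta$.

Always $\|h\|\le2$. Thus $h$ is specified by a vector in $\mathbb Z^{cq}$ of $\ell_1$ norm at most $2cq$, and there are at most $2^{cq}\binom{3cq}{cq}\le2^{4cq}$ of these. Solve (5) for every $q$-tuple of such vectors, and let $\mathcal H$ consist of all the resulting predictors. Then $|\mathcal H|\le q2^{4cq^2}$. The predictors in Lemma 1 always lie in $\mathcal H$, which proves the first claim.

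For the second, take $q=\lceil B^2/\varepsilon^2\rceil$ and use the progressive mixture over $\mathcal H$ [19]. On any $n+1$ examples, the cumulative loss of the Bayes mixture exceeds that of each member by at most $\log|\mathcal H|$. By convexity, the average of its $n+1$ predictive distributions has expected loss at most $\min_{\mathcal H}L(a,f)+\log|\mathcal H|/(n+1)$. $\square$

**Remark.** At fixed accuracy and for a fixed number of classes, this is the square of the $B^2$ examples needed when the features are known. Unlike Theorem 3, it does not give an efficient algorithm.

## 4 LEARNING FROM TWO EXAMPLES PER FUNCTION

### 4.1 SAMPLING PAIRS

Now suppose that no $g$ is given. The training data are $M$ independent triples $(x_t,x_t',b_t)$, where $x_t,x_t'$ are independent draws from $P$. The bit $b_t$ records whether a freshly drawn function gives them the same label, so its conditional mean is $K(x_t,x_t')$.

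Let $\mathcal D$ be a finite *dictionary* of at least two feature maps. Let $\mathcal C$ consist of all concatenations $(\sqrt{p_1}\Phi_1,\dots,\sqrt{p_k}\Phi_k)$, where $k$ is arbitrary, $\Phi_j\in\mathcal D$, and $p$ is a probability vector. For example, $\mathcal D$ could be a discretized class of networks, or of hidden units. We do not assume that $\mathcal D$ can represent the CDM.

**Theorem 5.** *From the $M$ triples one can compute an $n$-filter for which, in every environment, the rule (4)–(5) satisfies*

$$\mathbf E\,\frac1m\sum_{i=1}^mL(a_i,f_i)\le\inf_{\Phi\in\mathcal C}\mathrm{er}_B(\Phi)+9B\left(\frac1{\sqrt n}+\frac1{\sqrt m}+\Big(\frac{\log|\mathcal D|}M\Big)^{1/4}\right).$$

*Proof.* We run exponential weights [7] on the dictionary, rewarding feature maps with a large residual. Put $\eta:=\sqrt{\log|\mathcal D|/M}$ and $K_\Phi(x,x'):=\Phi(x)\cdot\Phi(x')$. Let $p_1$ be uniform on $\mathcal D$. At step $t$ define

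$$G_t:=n\sum_\Phi p_t(\Phi)K_\Phi,\qquad R_t:=(I+G_t)^{-1},\qquad T_t:=I-R_t,$$

$$Z_t(\Phi):=b_t\,(R_t\Phi)(x_t)\cdot(R_t\Phi)(x_t').$$

Let $\bar Z_t$ be $Z_t$ clipped to $[-1/\eta,1/\eta]$, and set $p_{t+1}\propto p_te^{\eta\bar Z_t}$. The output is $T:=\frac1M\sum_tT_t$. This is an $n$-filter because $0\preceq T_t\preceq I$ and $\operatorname{tr}T_t\le\operatorname{tr}G_t\le n$.

**One step.** Write $\mathbf E_t$ for expectation given the earlier triples. By (7), $\mathbf E_tZ_t(\Phi)=r(T_t,\Phi)$. Also $\mathbf E_tZ_t(\Phi)^2\le(\mathbf E_x\|R_t\Phi(x)\|^2)^2\le1$. Since $(|z|-1/\eta)_+\le\eta z^2/4$, clipping changes the mean by at most $\eta/4$. Finally, $G_t(I+G_t)^{-2}\preceq I/4$ gives

$$\sum_\Phi p_t(\Phi)\,r(T_t,\Phi)=\frac1n\operatorname{tr}(KR_tG_tR_t)\le\frac1{4n}.\tag{9}$$

**All steps.** We use $e^z\le1+z+z^2$ for $|z|\le1$. Applied to the logarithm of the total weight, it gives

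$$\max_\Phi\sum_t\bar Z_t(\Phi)\le\frac{\log|\mathcal D|}\eta+\sum_{t,\Phi}p_t(\Phi)\big(\bar Z_t(\Phi)+\eta\bar Z_t(\Phi)^2\big).$$

By (9), the right side has expectation at most $M(\frac1{4n}+\frac94\eta)$.

The same inequality gives $\mathbf E_t\exp(\eta(\mathbf E_t\bar Z_t-\bar Z_t))\le e^{\eta^2}$. Multiply over $t$, sum over $\Phi$ and apply Jensen's inequality to get

$$\mathbf E\max_\Phi\sum_t\big(\mathbf E_t\bar Z_t(\Phi)-\bar Z_t(\Phi)\big)\le\frac{\log|\mathcal D|}\eta+\eta M=2\eta M.$$

The residual is convex in $T$. Adding the two bounds and the clipping error yields

$$\mathbf E\max_{\Phi\in\mathcal D}r(T,\Phi)\le\frac1{4n}+\frac92\eta.$$

The residual of a concatenation is the weighted mean of the residuals of its parts, so the same bound holds over $\mathcal C$. Apply Lemmas 1 and 2 conditionally on $T$, and then Jensen's inequality. $\square$

**Remarks.** The size of the dictionary affects only the number of two-example functions. Beyond those, $O(B^2/\varepsilon^2)$ functions with $O(B^2/\varepsilon^2)$ examples each suffice for excess loss $\varepsilon$.

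Even these can be dispensed with. Set the eigenvalues of $T$ below $n^{-1/2}$ to zero. This leaves rank at most $n^{3/2}$ and changes $\sqrt r$ by at most $n^{-1/2}$. Now use the rounding of Theorem 4 on the range of this operator, with $m=n$. It gives a hypothesis space with $\log|\mathcal H|=O(cn^{5/2})$ and excess loss $O(B(n^{-1/2}+\sqrt\eta))$. Thus learning to learn has polynomial sample complexity even if no training function is seen more than twice.

### 4.2 LOWER BOUNDS

The terms in $n$ and $M$ are both optimal.

**Theorem 6.** *There is a constant $\kappa>0$ such that the following hold for $c=2$, $B\ge1$ and $0<\varepsilon\le1/20$.*

*(a) If $n\le\kappa B^2/\varepsilon^2$, there is an environment in which every learner with $n$ examples per function has expected loss above $\mathrm{opt}_B+\varepsilon$, even if it knows $P$ and $Q$.*

*(b) If $\ell\ge4mn$ and $M\le\kappa\ell B^4/\varepsilon^4$, there is a dictionary of size $2^\ell$ for which every learner has expected loss above $\inf_{\mathcal C}\mathrm{er}_B+\varepsilon$ in some environment. This holds even if it sees both labels of each training pair.*

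*Proof.* Write the labels as $\pm1$. Put $\beta^2:=5\varepsilon$ and $k:=\lfloor B^2/(3\beta^2)\rfloor\ge B^2/(30\varepsilon)$. The input distribution is uniform on a number of equal *cells*. We take the cells so large that repeated inputs have negligible probability.

For (a) there are $k$ cells. A function is generated by drawing a random sign $\theta$ for each cell, and labelling the inputs in that cell independently with mean $\beta\theta$. Let $\Phi$ be the indicator vector of the cell.

For (b) there are $\ell$ cells, and $\mathcal D$ consists of all sign functions of the cell. Choose $\chi_1,\dots,\chi_k$ independently and uniformly from $\mathcal D$; these determine the environment. A function is generated by drawing an index $i$ and a sign $\sigma$, and labelling the inputs independently with mean $\beta\sigma\chi_i(x)$. Let $\Phi:=k^{-1/2}(\chi_1,\dots,\chi_k)$.

Let $J(t)$ be $\log2$ minus the entropy of a sign with mean $t$, so that $t^2/2\le J(t)\le t^2$. In both cases the true label probabilities are given by weights of squared norm $2k\operatorname{artanh}^2\beta\le B^2$. Hence $\mathrm{er}_B(\Phi)\le\log2-\beta^2/2$.

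The test label has mean $\beta\theta$ for a uniformly random sign $\theta$. Let $\hat\theta$ be its posterior mean. Suppose the data have mutual information at most $1/8$ with $\theta$. This information equals $\mathbf EJ(\hat\theta)$, so $\mathbf E\hat\theta^2\le1/4$. The expected loss is then at least

$$\log2-\mathbf EJ(\beta\hat\theta)\ge\log2-\beta^2/4.$$

This exceeds the benchmark by $\beta^2/4>\varepsilon$.

It remains to bound the information. An observed sign with mean $\mu+\nu\theta$ contributes at most $\nu^2/(1-\mu^2)$, and conditionally independent observations contribute at most the sum of these amounts. In (a) the total is at most $n\beta^2/k$.

In (b), reveal the pairs $(i,\sigma)$ of the $m$ functions, and every value of the $\chi$'s except the one determining $\theta$. The $mn$ labels contribute at most $mn\beta^2/\ell\le1/16$. The two labels of a training pair are equivalent to their product and an independent fair coin. The product depends on $\theta$ only if exactly one input is in the test cell, and then $|\nu|=\beta^2/k$ and $|\mu|\le1/4$. So the pairs contribute at most $4M\beta^4/(\ell k^2)$.

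For small $\kappa$, both totals are at most $1/8$. $\square$

## 5 TWO COUNTEREXAMPLES

The obvious way to use the CDM is to take a feature map $\Phi_K$ with kernel $K$. In this space squared Euclidean distance is $2\rho$. A linear classifier there can need superpolynomially larger weights than the benchmark, so it cannot replace the refitting step. The construction adapts the use of Gaussian quadrature and hidden directions in [9, 10].

**Theorem 7.** *For every $p\ge1$ there are $\varepsilon>0$ and a sequence of environments, with $B\to\infty$, in which $\mathrm{opt}_B\le\varepsilon$ but $\mathrm{er}_{B^p}(\Phi_K)\ge2\varepsilon$.*

*Proof.* The $q$-point Gauss quadrature for the standard normal law has positive weights and is exact up to degree $2q-1$. Its nodes are the zeros of a solution of $y''+(q+\frac12-\frac{t^2}4)y=0$. By Sturm comparison, $O(\sqrt q)$ of them lie in $[-1,1]$.

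Choose $E\subset[-1,1]$ of Gaussian measure $1/2$ that avoids the nodes and is a union of $O(\sqrt q)$ disjoint closed intervals. Let $F$ be $-1$ on $E$ and $+1$ elsewhere. Let $P$ be standard Gaussian on $\mathbb R^d$. For a uniformly random orthonormal pair $u,v$, put

$$f(x):=\operatorname{sign}(s)F(t),\qquad s:=u\cdot x,\quad t:=v\cdot x.$$

**A positive loss.** Let $3\varepsilon$ be the infimum of $\mathbf E\log(1+e^{-fA})$ over polynomials $A(s,t)$ of degree at most $2q$ with $\mathbf E\,sA=0$. It depends only on $q$ and $E$.

Suppose it were zero. The norms of a minimizing sequence would be bounded away from zero, and the negative part of $fA$ would tend to zero in mean. Normalizing and passing to a limit gives such a polynomial $A\ne0$ with $fA\ge0$ almost everywhere.

The polynomial $H(t):=\mathbf E_s\,sA(s,t)$ has mean zero and degree at most $2q-1$. Also $F(t)H(t)=\mathbf E_s|sA(s,t)|$ almost everywhere, so $H\ge0$ near every node. By the quadrature formula, $H$ vanishes at all $q$ nodes, and each zero is at least double. Thus $H=0$ and $A=0$, a contradiction. So $\varepsilon>0$.

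**The best features.** The function $f$ is the sign of $s\prod_e(t-e)$, where $e$ runs over the endpoints of $E$. This polynomial has degree $D=O(\sqrt q)$. It is the inner product of $(1,x)^{\otimes D}$ with a tensor of norm at most $2^{D/2}$. Use the normalized feature map $((1,x)/\|(1,x)\|)^{\otimes D}$. Since $\|(1,x)\|\le2\sqrt d$ with probability tending to 1, we get $\mathrm{opt}_B\le\varepsilon$ for some $B=\Theta(d^{D/2})$ as $d\to\infty$.

**The CDM features.** Here $K=\frac12(1+\mathbf E_f\,f\otimes f)$. Let $a$ be the difference of the two scores of $W\Phi_K$, where $\|W\|\le B^p$. Then $a=K^{1/2}b$ with $\|b\|\le\sqrt2B^p$. Every $f$ is orthogonal to the linear functions, so $\mathbf E\,sa=0$.

Let $\Pi$ project onto Hermite degrees above $2q$. If $\tau$ is the largest cosine between the planes defining $f$ and an independent copy $f'$, then $|\langle\Pi f,\Pi f'\rangle|\le\tau^{2q+1}$. Bounding the operator norm by the Hilbert–Schmidt norm gives

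$$\|\Pi K\Pi\|^2\le\mathbf E\tau^{4q+2}=O(d^{-2q-1}).$$

So $\|\Pi a\|=O(B^pd^{-q/2})$. This tends to zero if $q$ is chosen with $q>pD$.

The loss is 1-Lipschitz and convex in $a$. Remove $\Pi a$ and take the conditional expectation given $(s,t)$. This raises the loss by $o(1)$ at most, and produces one of the polynomials $A$ above. So the loss of $a$ is at least $3\varepsilon-o(1)$. $\square$

For real-valued linear functions, the treatment in [4] needs only a finite set of features. For classifiers the norm bound is essential. Thresholds of $k$ known features can be learnt to error $\varepsilon$ from $O((k/\varepsilon)\log(1/\varepsilon))$ examples, but no polynomial in $k$ and $1/\varepsilon$ suffices if only the CDM is known.

**Theorem 8.** *Let $s\ge4$ be even, $k=4^{s-1}$ and $0<\varepsilon<1/4$. There is a family of environments with the same $P$ and exactly the same CDM, each consisting of linear threshold functions of $k$ features, with the following property. Any learner given at most*

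$$\tfrac12\,k^{\log_4(1/(4\varepsilon))}$$

*random labelled examples in total has expected misclassification error at least $\varepsilon/4$ in one of these environments.*

*Proof.* Choose a maximal set of unit vectors $v_1,\dots,v_N\in\mathbb R^s$ with $\|v_j\pm v_l\|\ge4\varepsilon$ for $j\ne l$. The caps of Euclidean radius $4\varepsilon$ about the $\pm v_j$ cover the sphere, and each has measure at most $\frac12(4\varepsilon)^{s-1}$. So

$$N\ge(4\varepsilon)^{1-s}=k^{\log_4(1/(4\varepsilon))}.$$

Define

$$E_\pm:=\{\varepsilon\cos\theta\colon0<\theta<\pi,\ \pm\sin((s-2)\theta)>0\}.$$

Each set consists of $(s-2)/2$ intervals, and $E_-=-E_+$. Every polynomial of degree at most $s-4$ has the same integral over $E_+$ as over $E_-$. This classical fact holds because $\operatorname{sign}\sin((s-2)\theta)$ has no frequency below $s-2$, while $\cos^j\theta\sin\theta$ has none above $j+1$.

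Let $P$ be uniform on $X:=\{1,\dots,N\}\times\{\pm1\}$. For $\sigma\in\{\pm1\}^N$, the environment $Q_\sigma$ draws $\omega$ uniformly from the unit sphere and uses the function

$$f_\omega(j,b):=\mathbf 1\{v_j\cdot\omega\in E_{b\sigma_j}\}.$$

For each input, this is the indicator that a polynomial in $\omega$ of degree $s-2$ is positive. Its coefficients provide $\binom{2s-2}s\le k$ features, with the monomials in $\omega$ as weights.

We check that the joint law of any two labels does not depend on $\sigma$. The marginals do not, by symmetry. The inputs $(j,1)$ and $(j,-1)$ are never both positive. For $j\ne l$, let $y$ be the projection of $\omega$ onto the plane of $v_j$ and $v_l$. On the unit disc its density is proportional to $(1-\|y\|^2)^{(s-4)/2}$, a polynomial of degree $s-4$.

The vectors $v_j\pm v_l$ are orthogonal and have length at least $4\varepsilon$. So the region $|v_j\cdot y|,|v_l\cdot y|\le\varepsilon$ lies inside the disc. The joint density of $(v_j\cdot\omega,v_l\cdot\omega)$ on $[-\varepsilon,\varepsilon]^2$ is therefore a polynomial of degree $s-4$. The four sets $E_\pm\times E_\pm$ have equal probability, as required.

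Now choose $\sigma$ uniformly. With probability at least $1/2$, the index $j$ of the test input occurs in no labelled example. Independently, $v_j\cdot\omega\in E_+\cup E_-$ with probability at least $\varepsilon$, since its density on $[-1,1]$ decreases away from zero. When both events occur, the test label is determined by the unseen sign $\sigma_j$, and the learner errs with probability $1/2$. $\square$

## 6 CONCLUSION

The CDM records only how often pairs of inputs receive different labels. We have shown that this is enough to compete with bounded-norm linear classifiers in the best feature space, in every environment. For a batch of novel functions the rule is efficient, stable, and attains the minimax rate for known features. The information it needs can be gathered from two examples per training function, with an optimal number of functions.

Two gaps remain. For a single function with no stored samples, we do not know whether the $B^4$ in Theorem 4 can be reduced to $B^2$, or achieved efficiently. For $k$ features without a norm bound, we do not know whether the quasi-polynomial lower bound of Theorem 8 is tight.
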